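\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Mat}{\R^{m \times n}}
\newcommand{\Rk}[1]{\R_{#1}^{m \times n}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\top}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{On the Lipschitz selections of the tangent cone\\ to the determinantal variety}
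\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector fields tangent to the set $\Rk{\le r}$ of real matrices of rank at most $r$ underlie low-rank optimization and low-rank time integration. The inner limits of the tangent cone to this set, computed by Olikier and Absil, imply that every continuous tangent field extends to a continuous field on $\Mat$ that is tangent to all fixed-rank manifolds. In this paper, we ask whether the same is true of Lipschitz fields, and at what cost. We prove that every $L$-Lipschitz tangent field has such an extension that is $111L$-Lipschitz for the Frobenius norm, whatever $m$, $n$ and $r$. More generally, we solve the extension problem from an arbitrary set of matrices, up to an absolute factor. We deduce that a nearly tangent Lipschitz field is close to an exactly tangent one, again with absolute constants. Finally, we show that the stratification by rank, which is known to be a Whitney stratification, is a Lipschitz stratification in the sense of Mostowski, uniformly in the dimensions.
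\end{abstract}

\section{Introduction}
\label{sec:Introduction}
A differential equation on the determinantal variety
\begin{equation*}
\Rk{\le r} := \{X \in \Mat \mid \rank X \le r\}, \qquad r < \min\{m,n\},
\end{equation*}
is given by a selection of the tangent cone, that is, by the choice of one tangent vector at each point. The cone varies discontinuously where the rank drops, and Olikier and Absil \cite[Theorem~4.1]{OA22} computed its inner and outer limits there. Its inner limit at $X$ is the tangent space $\cT(X)$ to the manifold of matrices having the same rank as $X$, and the correspondence $\cT$ is inner semicontinuous \cite[Corollary~5.1]{OA22}. Hence a continuous selection of the tangent cone is a selection of $\cT$ and, by Michael's theorem \cite{Mic56}, extends to a continuous selection of $\cT$ on $\Mat$. Uniqueness and stability of trajectories, however, call for Lipschitz continuity. This raises the following question.
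\begin{quote}
\emph{Does every Lipschitz selection of the tangent cone to $\Rk{\le r}$ extend to a Lipschitz selection of $\cT$ on $\Mat$? If so, how does the loss in the Lipschitz constant depend on $m$, $n$ and $r$?}
\end{quote}
Without the tangency requirement, Kirszbraun's theorem \cite{Kir34} gives an extension with no loss. One cannot simply project that extension onto $\cT(X)$. The projector jumps with the rank and, at constant rank, its derivative is of the order of the inverse of the smallest positive singular value, a difficulty that is familiar in dynamical low-rank approximation \cite{KL07,KLW16}.

The closest earlier work belongs to singularity theory. Mostowski \cite{Mos85}, in the complex case, and Parusi\'nski \cite{Par88}, in the real case, proved that an analytic set locally admits \emph{some} stratification for which Lipschitz tangent fields extend from lower to higher strata. Their constructions may add strata to the natural ones, and give a constant that depends on the set. Additional strata occur already for surfaces in $\CC^3$, where polar curves are used; see Parusi\'nski and P\u{a}unescu \cite{PP19}. The general criteria for the existence of Lipschitz selections \cite{FS18} also involve constants that depend on the dimension. For the determinantal variety itself, it is known that the stratification by rank is a Whitney stratification whose tangent spaces are spanned by linear vector fields (see \cite{FZ21}), and that the inner and outer metrics are equivalent \cite{KKKL16,KPR18}. Its variational geometry has been developed further in \cite{OGA23,YGY25}. We are not aware of an earlier answer to the question above.

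In this paper, we show that the extension exists and that the loss is bounded by an absolute constant. Section~\ref{sec:Preliminaries} contains preliminaries. In Section~\ref{sec:AXplusXB}, we establish three linear algebra propositions, the last of which is a dimension-free perturbation bound for a Riccati equation. They are used in Section~\ref{sec:MainResult} to prove the main result, Theorem~\ref{thm:Main}, which solves the extension problem from an arbitrary subset of $\Mat$. Section~\ref{sec:Complementary} treats nearly tangent fields, complex and symmetric matrices, and lower bounds. In Section~\ref{sec:Stratification}, we conclude that the stratification by rank satisfies Mostowski's conditions with no additional stratum, which strengthens the $a$-regularity discussed in \cite[\S 6]{OA22}.

\section{Preliminaries}
\label{sec:Preliminaries}
We fix notation in Section~\ref{subsec:Notation}, describe the continuous selections of the tangent cone in Section~\ref{subsec:Cones}, and recall two standard estimates in Section~\ref{subsec:Integrals}.

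\subsection{Matrix spaces and Lipschitz maps}
\label{subsec:Notation}
Throughout, $m$ and $n$ are positive integers and $p := \min\{m,n\}$. Real and complex matrix spaces are Euclidean spaces for $\ip{X}{Y} := \operatorname{Re} \tr (X^*Y)$. The associated Frobenius norm is $\norm{\cdot}$, and distances and Lipschitz constants always refer to it. A product of matrix spaces carries the norm $(\norm{X}^2+\norm{Z}^2)^{1/2}$. The spectral and nuclear norms are $\norm{\cdot}_2$ and $\norm{\cdot}_*$. The sets of real $m \times n$ matrices of rank equal to $r$ and smaller than $r$ are $\Rk{r}$ and $\Rk{<r}$. For a matrix $X$, we write $P_X$ and $Q_X$ for the orthogonal projections onto $\ker X^*$ and $\ker X$, and we set
\begin{equation*}
|X| := (X^*X)^{1/2}, \qquad \widehat{X} := \begin{bmatrix} 0 & X \\ X^* & 0 \end{bmatrix}.
\end{equation*}
The matrix $\widehat{X}$ is Hermitian and $\norm{\widehat{X}} = \sqrt{2}\norm{X}$.

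We use Kirszbraun's theorem \cite{Kir34} in the following form: an $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space.

\subsection{The tangent cone and its continuous selections}
\label{subsec:Cones}
For $X \in \Rk{k}$, the tangent space to the manifold $\Rk{k}$ at $X$ is
\begin{equation*}
\cT(X) := \{Z \in \Mat \mid P_X Z Q_X = 0\} = \{AX+XB \mid A \in \R^{m \times m},\, B \in \R^{n \times n}\},
\end{equation*}
so that $d(Z,\cT(X)) = \norm{P_XZQ_X}$. If $k \le r < p$, the Bouligand tangent cone to $\Rk{\le r}$ at $X$ is \cite[Theorem~3.2]{SU15}
\begin{equation}
\label{eq:Cone}
T_{\Rk{\le r}}(X) = \{Z \in \Mat \mid \rank (P_X Z Q_X) \le r-k\}.
\end{equation}
A \emph{stratified field} on $\cS \subseteq \Mat$ is a map $v : \cS \to \Mat$ such that $v(X) \in \cT(X)$ for every $X \in \cS$. We measure the size of a tangent vector by means of the compact convex set
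\begin{equation*}
\cK(X) := \{AX+XB \mid \norm{A}_2 \le 1,\, \norm{B}_2 \le 1\} \subseteq \cT(X).
\end{equation*}

The next proposition is a quantitative form of the inner limit found in \cite[Theorem~4.1]{OA22}.

\begin{proposition}
\label{prop:InnerLimit}
Let $r < p$, $\varepsilon \ge 0$, and $F : \Rk{\le r} \to \Mat$ be continuous. If $d(F(X),\cT(X)) \le \varepsilon$ for every $X \in \Rk{r}$, then $d(F(X),\cT(X)) \le \varepsilon\sqrt{p/(p-r)}$ for every $X \in \Rk{\le r}$. In particular, the continuous selections of $T_{\Rk{\le r}}(\cdot)$ are the continuous stratified fields on $\Rk{\le r}$.
\end{proposition}

\begin{proof}
Let $k := \rank X < r$. Write $P_X F(X) Q_X = \sum_{j=1}^{p-k} \nu_j x_j y_j^\tp$ with $\nu_1 \ge \dots \ge \nu_{p-k} \ge 0$ and orthonormal families $(x_j)$ in $\ker X^\tp$ and $(y_j)$ in $\ker X$. For $t > 0$, the matrix $X_t := X + t\sum_{j=p-r+1}^{p-k} x_jy_j^\tp$ has rank $r$, and $x_jy_j^\tp$ is orthogonal to $\cT(X_t)$ for every $j \le p-r$. Thus $\sum_{j \le p-r} (x_j^\tp F(X_t) y_j)^2 \le \varepsilon^2$. Letting $t \to 0$ gives $\sum_{j \le p-r} \nu_j^2 \le \varepsilon^2$, whence $\sum_{j \le p-k} \nu_j^2 \le \frac{p-k}{p-r}\varepsilon^2$. The last assertion follows from \eqref{eq:Cone} and the case $\varepsilon = 0$.
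\end{proof}

A Lipschitz stratified field on $\Mat$ has a global flow, and this flow preserves the rank. Indeed, the field restricts to a locally Lipschitz vector field on each manifold $\Rk{k}$, so the rank is locally constant along each trajectory by uniqueness of solutions.

\subsection{Two estimates for matrix-valued integrals}
\label{subsec:Integrals}
Integrals are taken over $t \in (0,\infty)$ with respect to $\mathrm{d}\mu := \mathrm{d}t/t$. The first estimate is a vector-valued form of a classical property of the Frobenius norm \cite{AY81,Kit85}.

\begin{lemma}
\label{lem:Calculus}
Let $(t,x) \mapsto h_t(x)$ be a real $C^1$ function on $(0,\infty) \times \R$ such that $\int h_t'(x)^2 \dmu \le \gamma$ for every $x \in \R$. Then, for all Hermitian matrices $H_1$ and $H_2$ of the same size,
\begin{equation*}
\int \norm{h_t(H_1)-h_t(H_2)}^2 \dmu \le \gamma \norm{H_1-H_2}^2.
\end{equation*}
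\end{lemma}

\begin{proof}
For scalars, write the difference as an integral of $h_t'$ and apply the Cauchy--Schwarz inequality and Tonelli's theorem. In general, let $(x_j)$ and $(y_k)$ be orthonormal eigenbases of $H_1$ and $H_2$, with eigenvalues $(\alpha_j)$ and $(\beta_k)$. For every function $h : \R \to \R$,
\begin{equation*}
\norm{h(H_1)-h(H_2)}^2 = \sum_{j,k} (h(\alpha_j)-h(\beta_k))^2 |x_j^*y_k|^2.
\end{equation*}
Applying this to $h_t$ and to the identity reduces the claim to the scalar case.
\end{proof}

\begin{lemma}
\label{lem:CS}
If $t \mapsto Y_t$ and $t \mapsto W_t$ are square integrable with values in $\CC^{N \times N}$, then
\begin{align*}
\Big\Vert \int Y_tW_t \dmu \Big\Vert^2 &\le \Big\Vert \int W_t^*W_t \dmu \Big\Vert_2 \int \norm{Y_t}^2 \dmu,\\
\Big\Vert \int W_tY_t \dmu \Big\Vert^2 &\le \Big\Vert \int W_tW_t^* \dmu \Big\Vert_2 \int \norm{Y_t}^2 \dmu.
\end{align*}
\end{lemma}

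\begin{proof}
If $\norm{R} = 1$, then $\ip{\int Y_tW_t \dmu}{R} = \int \ip{Y_t}{RW_t^*} \dmu$ and $\int \norm{RW_t^*}^2 \dmu \le \norm{\int W_t^*W_t \dmu}_2$. The Cauchy--Schwarz inequality gives the first bound, and taking adjoints gives the second.
\end{proof}

\section{On matrices of the form $AX+XB$}
\label{sec:AXplusXB}
The first proposition is a test for membership in a multiple of $\cK(X)$, and is used in Proposition~\ref{prop:Necessary} and in Section~\ref{sec:Complementary}. Its core is a known decomposition theorem for bilinear forms; see \cite{HM08,ElM16}. We include a proof, which follows the simultaneous factorization argument of Pisier and Shlyakhtenko \cite[Proposition~1.7]{PS02}.

\begin{proposition}
\label{prop:Test}
Let $X, Z \in \Mat$ and $c > 0$. Assume that, for all unit vectors $x \in \im X$ and $y \in \im X^\tp$,
\begin{equation}
\label{eq:Test}
\norm{x^\tp Z Q_X} \le c\norm{X^\tp x}, \qquad
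\norm{P_X Z y} \le c\norm{Xy}, \qquad
|x^\tp Z y| \le c\,(\norm{X^\tp x}+\norm{Xy}).
\end{equation}
Then $Z - P_XZQ_X \in \sqrt{2}\,c\,\cK(X)$.
\end{proposition}

\begin{proof}
The case $X = 0$ is trivial. After orthogonal changes of bases, we may assume that $X = \diag(\Sigma,0)$ with $\Sigma \in \R^{k \times k}$ diagonal and positive definite. Let $Z_{11}, Z_{12}, Z_{21}, Z_{22}$ be the corresponding blocks of $Z$.

We first prove that $Z_{11} \in c\,\cK(\Sigma)$. The support function of $\cK(\Sigma)$ is $W \mapsto \norm{W\Sigma}_* + \norm{\Sigma W}_*$. By density, it therefore suffices to prove that $\ip{Z_{11}}{W} \le c\,(\norm{W\Sigma}_* + \norm{\Sigma W}_*)$ for every invertible $W$. Singular value decompositions of $W\Sigma$ and $\Sigma W$ give factorizations $W = U_1V_1^\tp = U_2V_2^\tp$ into invertible matrices such that
\begin{equation*}
\norm{U_1}\norm{\Sigma V_1} = \norm{W\Sigma}_*, \qquad \norm{\Sigma U_2}\norm{V_2} = \norm{\Sigma W}_*.
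\end{equation*}
These properties persist if $U_j$ and $V_j$ are multiplied on the right by the same orthogonal matrix. Using a singular value decomposition of $U_1^{-1}U_2$, we may thus assume that $U_2 = U_1\Lambda$ with $\Lambda = \diag(\lambda_1,\dots,\lambda_k)$ positive definite, and then $V_2 = V_1\Lambda^{-1}$. If $x_j$ and $y_j$ are the columns of $U_1$ and $V_1$, the third inequality of \eqref{eq:Test} yields
\begin{align*}
\ip{Z_{11}}{W} = \sum_j x_j^\tp Z_{11} y_j
&\le c \sum_j \big(\norm{x_j}\norm{\Sigma y_j} + \norm{\lambda_j \Sigma x_j}\norm{\lambda_j^{-1}y_j}\big)\\
&\le c\,\big(\norm{U_1}\norm{\Sigma V_1} + \norm{\Sigma U_2}\norm{V_2}\big),
\end{align*}
as required. Hence $Z_{11} = A_1\Sigma + \Sigma B_1$ with $\norm{A_1}_2, \norm{B_1}_2 \le c$.

By the first two inequalities of \eqref{eq:Test}, $B_2 := \Sigma^{-1}Z_{12}$ and $A_2 := Z_{21}\Sigma^{-1}$ also have spectral norm at most $c$. The matrices $A := \left[\begin{smallmatrix} A_1 & 0 \\ A_2 & 0 \end{smallmatrix}\right]$ and $B := \left[\begin{smallmatrix} B_1 & B_2 \\ 0 & 0 \end{smallmatrix}\right]$ have spectral norm at most $\sqrt{2}\,c$ and satisfy $AX+XB = Z-P_XZQ_X$.
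\end{proof}

The two summands of $Z = AX+XB$ are not determined by $(X,Z)$. In the Hermitian setting, the next two propositions single out summands that depend on $(X,Z)$ in a Lipschitz way; they are used in Proposition~\ref{prop:Phi}. The first one is an instance of the classical existence theory for algebraic Riccati equations (see \cite{LR95}), proved by the usual monotonicity argument.

\begin{proposition}
\label{prop:Riccati}
Let $X, A \in \CC^{N \times N}$ with $X$ Hermitian and $\norm{A}_2 \le 1$, and let $Z := AX+XA^*$. There exists a Hermitian positive semidefinite matrix $G$ such that $D := G + \ii AX$ satisfies
\begin{equation}
\label{eq:D}
D^*D = X^2, \qquad D - D^* = \ii Z.
\end{equation}
\end{proposition}

\begin{proof}
The second equality holds for every Hermitian $G$. In the space of Hermitian matrices, consider the maximal forward solution of
\begin{equation*}
G' = R, \quad G(0) = 0, \qquad \text{where } R := X^2 - D^*D \text{ and } D := G + \ii AX.
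\end{equation*}
We have $R(0) = X(I-A^*A)X \succeq 0$ and $R' = -RD - D^*R$. Therefore $R = M^*R(0)M \succeq 0$, where $M' = -MD$ and $M(0) = I$. It follows that $G$ is nondecreasing and that $\norm{D} \le \norm{X}$. The solution is thus bounded, exists for all positive times, and converges to a positive semidefinite matrix. Then $G' = R$ converges as well, necessarily to $0$.
\end{proof}

Equations \eqref{eq:D} express the spectral factorization $t^2I - tZ + X^2 = (tI+\ii D)^*(tI+\ii D)$, $t \in \R$. The point of the next bound is that it involves neither $N$ nor the eigenvalues of $X_1$ and $X_2$, which may vanish.

\begin{proposition}
\label{prop:Perturbation}
For $j \in \{1,2\}$, let $X_j$, $A_j$, $Z_j$, $G_j$ and $D_j$ be as in Proposition~\ref{prop:Riccati}, with $\norm{A_j}_2 \le \frac{1}{4}$. Then
\begin{equation*}
\norm{D_1-D_2} \le \tfrac{15}{4}\norm{X_1-X_2} + \tfrac{11}{8}\norm{Z_1-Z_2}.
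\end{equation*}
\end{proposition}

\begin{proof}
Since $D_j^*D_j = X_j^2$, there is a unitary matrix $U_j$ such that $D_j = U_jX_j$. Define $Y_1 := X_1(U_2-U_1)^*$ and $Y_2 := (U_1-U_2)X_2$. Then
\begin{equation*}
D_1-D_2 = U_1(X_1-X_2) + Y_2, \qquad (D_1-D_2)^* = (X_1-X_2)U_2^* - Y_1.
\end{equation*}
Averaging the two resulting bounds on $\norm{D_1-D_2}$, and subtracting the two identities, we obtain respectively
\begin{align}
\label{eq:Pert1}
\norm{D_1-D_2} &\le \norm{X_1-X_2} + \tfrac{1}{2}(\norm{Y_1}+\norm{Y_2}),\\
\label{eq:Pert2}
\norm{Y_1+Y_2} &\le 2\norm{X_1-X_2} + \norm{Z_1-Z_2}.
\end{align}

It remains to show that $Y_1$ and $Y_2$ cannot nearly cancel. The matrix $S_j := I - \ii A_jU_j^*$ satisfies $\norm{S_j-I}_2 \le \frac{1}{4}$ and $G_j = S_jU_jX_j$. As $G_1$ and $X_1$ are Hermitian, we get $X_1 = G_1(S_1^*)^{-1}U_1$ and $X_2 = U_2^*S_2^{-1}G_2$. Consequently,
\begin{equation*}
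Y_1 = G_1\Theta S_2, \qquad Y_2 = S_1^*\Theta G_2, \qquad \text{where } \Theta := (S_1^*)^{-1}(U_1U_2^*-I)S_2^{-1}.
\end{equation*}
Let $a := \norm{G_1\Theta} + \norm{\Theta G_2}$. Since $\ip{G_1\Theta}{\Theta G_2} = \norm{G_1^{1/2}\Theta G_2^{1/2}}^2 \ge 0$, we have $\norm{G_1\Theta + \Theta G_2} \ge a/\sqrt{2}$. Hence
\begin{equation*}
\norm{Y_1+Y_2} \ge \big(\tfrac{1}{\sqrt{2}}-\tfrac{1}{4}\big)a \ge \tfrac{5}{11}a,
\qquad
\norm{Y_1}+\norm{Y_2} \le \tfrac{5}{4}a \le \tfrac{11}{4}\norm{Y_1+Y_2}.
\end{equation*}
The result follows from \eqref{eq:Pert1} and \eqref{eq:Pert2}.
\end{proof}

\section{Main result}
\label{sec:MainResult}
In this section, we determine which maps are restrictions of Lipschitz stratified fields on $\Mat$. Apart from Lipschitz continuity, the only obstruction is a pointwise bound, and that bound holds automatically on the determinantal variety. We have not tried to optimize the numerical constants.

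\begin{theorem}
\label{thm:Main}
Let $\cS$ be a nonempty subset of $\Mat$, let $v : \cS \to \Mat$, and let $L, \lambda > 0$.
\begin{enumerate}
\item If $v$ is $L$-Lipschitz and $v(X) \in \lambda\cK(X)$ for every $X \in \cS$, then $v$ extends to a $64\sqrt{L^2+\lambda^2}$-Lipschitz stratified field on $\Mat$.
\item Conversely, if $v$ extends to an $L$-Lipschitz stratified field on $\Mat$, then $v(X) \in \sqrt{2}L\,\cK(X)$ for every $X \in \cS$.
\item If $\Rk{<r} \subseteq \cS \subseteq \Rk{\le r}$ for some $r \in \{1,\dots,p\}$ and $v$ is an $L$-Lipschitz stratified field, then $v$ extends to a $111L$-Lipschitz stratified field on $\Mat$.
\end{enumerate}
In particular, $v$ extends to a $111L$-Lipschitz stratified field on $\Mat$ in each of the following cases:
\begin{itemize}
\item $\cS = \Rk{\le r}$ with $1 \le r < p$, and $v$ is an $L$-Lipschitz selection of $T_{\Rk{\le r}}(\cdot)$;
\item $\cS$ is arbitrary, and every restriction of $v$ to at most two points extends to an $L$-Lipschitz stratified field on $\Mat$.
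\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:Main}}
The theorem rests on two propositions. Proposition~\ref{prop:Necessary} gives the pointwise bound. Proposition~\ref{prop:Phi} constructs a $64$-Lipschitz map $\Phi$ that sends each pair $(X,Z)$ into $\cT(X)$ and returns $Z$ whenever $Z \in \cK(X)$.

Granting them, we argue as follows. For the first statement, let $\tilde{v}$ be an $L$-Lipschitz extension of $v$ to $\Mat$ given by Kirszbraun's theorem. Then
\begin{equation}
\label{eq:Extension}
w(X) := \lambda\,\Phi\big(X,\tilde{v}(X)/\lambda\big)
\end{equation}
is a $64\sqrt{L^2+\lambda^2}$-Lipschitz stratified field that agrees with $v$ on $\cS$. The second statement is Proposition~\ref{prop:Necessary} applied to the extension, with $r = p$. The third follows from Proposition~\ref{prop:Necessary} and the first statement with $\lambda = \sqrt{2}L$, since $64\sqrt{3} < 111$. The first particular case follows from the third statement and Proposition~\ref{prop:InnerLimit}. In the second particular case, $v$ is $L$-Lipschitz, and the first two statements apply.

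To build $\Phi$, we use Section~\ref{sec:AXplusXB} to encode $Z \in \cK(X)$ by a matrix $D$ such that $|D| = |\widehat{X}|$, and we extend $D$ to all pairs $(X,Z)$ by Kirszbraun's theorem. The extended matrix need not vanish on $\ker \widehat{X}$. The following lemma restores this property. It adapts Calder\'on's reproducing formula \cite{Cal64} by evaluating its two factors at two different matrices.

\begin{lemma}
\label{lem:Psi}
There exists a map $(X,D) \mapsto \Psi(X,D) \in \CC^{N \times N}$, defined for all $X, D \in \CC^{N \times N}$ with $X$ Hermitian, such that:
\begin{enumerate}
\item $\ker X \subseteq \ker \Psi(X,D)$;
\item $\Psi(X,D) = D$ if $D^*D = X^2$;
\item $\norm{\Psi(X_1,D_1)-\Psi(X_2,D_2)} \le \sqrt{2}\,\norm{D_1-D_2} + \sqrt{2e}\,\norm{X_1-X_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(x) := (2/\pi)^{1/4}\exp(-(\ln|x|)^2)$ for $x \ne 0$, and $\psi(0) := 0$. This function is even and of class $C^1$, with $\psi'(0) = 0$. Set $f_t(x) := x\psi(x/t)$ and $g_t(x) := t\psi(x/t)$. For $x \ne 0$, the substitution $s = \ln(|x|/t)$ turns $\psi(x/t)^2 \dmu$ into the centered Gaussian law of variance $\frac{1}{4}$. Writing $\mathbb{E}$ for the expectation under this law, we find
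\begin{align}
\label{eq:Moments0}
\int \psi(x/t)^2 \dmu &= 1, &
\int t^{-2} f_t(x)^2 \dmu &= \mathbb{E}[e^{2s}] = \sqrt{e},\\
\label{eq:Moments1}
\int f_t'(x)^2 \dmu &= \mathbb{E}[(1-2s)^2] = 2, &
\int g_t'(x)^2 \dmu &= \mathbb{E}[4s^2e^{-2s}] = 2\sqrt{e}.
\end{align}
For $x = 0$, the four integrals vanish. Define
\begin{equation*}
F_t(D) := D\,\psi(|D|/t), \qquad \Psi(X,D) := \int F_t(D)\,\psi(X/t) \dmu.
\end{equation*}
Both factors are square integrable by \eqref{eq:Moments0}, so $\Psi$ is well defined. The first property holds because $\psi(0) = 0$. If $D^*D = X^2$, then $\psi(|D|/t) = \psi(X/t)$ and $\ker D = \ker X$, so that $\Psi(X,D) = D(I-Q_X) = D$ by \eqref{eq:Moments0}.

For the third property, write $\Psi(X_1,D_1)-\Psi(X_2,D_2) = E_1+E_2$ with
\begin{align*}
E_1 &:= \int \big(F_t(D_1)-F_t(D_2)\big)\,\psi(X_1/t) \dmu,\\
E_2 &:= \int t^{-1}F_t(D_2)\,\big(g_t(X_1)-g_t(X_2)\big) \dmu.
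\end{align*}
If $D = U\Sigma V^*$ is a singular value decomposition, then $F_t(D) = Uf_t(\Sigma)V^*$. As $f_t$ is odd, this gives $\widehat{F_t(D)} = f_t(\widehat{D})$. Lemma~\ref{lem:Calculus} and \eqref{eq:Moments1} therefore yield
\begin{align*}
\int \norm{F_t(D_1)-F_t(D_2)}^2 \dmu &\le 2\norm{D_1-D_2}^2,\\
\int \norm{g_t(X_1)-g_t(X_2)}^2 \dmu &\le 2\sqrt{e}\,\norm{X_1-X_2}^2.
\end{align*}
By \eqref{eq:Moments0}, the matrices $\int \psi(X_1/t)^2 \dmu$ and $\int t^{-2}F_t(D_2)F_t(D_2)^* \dmu$ have spectral norms at most $1$ and $\sqrt{e}$. Lemma~\ref{lem:CS} now gives $\norm{E_1} \le \sqrt{2}\norm{D_1-D_2}$ and $\norm{E_2} \le \sqrt{2e}\norm{X_1-X_2}$.
\end{proof}

\begin{proposition}
\label{prop:Necessary}
Let $\Rk{<r} \subseteq \cS \subseteq \Rk{\le r}$ with $r \in \{1,\dots,p\}$. If $v$ is an $L$-Lipschitz stratified field on $\cS$, then $v(X) \in \sqrt{2}L\,\cK(X)$ for every $X \in \cS$.
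\end{proposition}

\begin{proof}
Let $X \in \cS$ and $Z := v(X)$. Since $P_XZQ_X = 0$, it suffices to check \eqref{eq:Test} with $c = L$. Let $x \in \im X$ and $y \in \im X^\tp$ be unit vectors.

The matrix $Y := (I-xx^\tp)X$ has smaller rank than $X$, so it belongs to $\cS$. From $Y^\tp x = 0$ and $YQ_X = 0$, we get $x^\tp v(Y) Q_X = 0$. Hence
\begin{equation*}
\norm{x^\tp ZQ_X} \le \norm{v(X)-v(Y)} \le L\norm{X-Y} = L\norm{X^\tp x}.
\end{equation*}
The choice $Y := X(I-yy^\tp)$ gives the second inequality in the same way. For the third, take $Y := (I-xx^\tp)X(I-yy^\tp) \in \cS$. Then $x^\tp v(Y)y = 0$ and $X-Y = xx^\tp X + (I-xx^\tp)Xyy^\tp$, so that $|x^\tp Zy| \le L(\norm{X^\tp x}+\norm{Xy})$.
\end{proof}

\begin{proposition}
\label{prop:Phi}
There exists a $64$-Lipschitz map $\Phi : \Mat \times \Mat \to \Mat$ such that $\Phi(X,Z) \in \cT(X)$ for all $(X,Z)$, and $\Phi(X,Z) = Z$ whenever $Z \in \cK(X)$.
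\end{proposition}

\begin{proof}
Let $\Gamma := \{(X,Z) \mid Z \in \cK(X)\}$ and $N := m+n$. For each $(X,Z) \in \Gamma$, choose $A$ and $B$ of spectral norm at most $1$ such that $Z = AX+XB$. The matrix $C := \frac{1}{4}\diag(A,B^*)$ satisfies $\norm{C}_2 \le \frac{1}{4}$ and $C\widehat{X}+\widehat{X}C^* = \frac{1}{4}\widehat{Z}$. Applying Proposition~\ref{prop:Riccati} to $\widehat{X}$ and $C$, we obtain $D(X,Z) \in \CC^{N \times N}$ such that
\begin{equation}
\label{eq:DonGamma}
D(X,Z)^*D(X,Z) = \widehat{X}^2, \qquad D(X,Z)-D(X,Z)^* = \tfrac{\ii}{4}\widehat{Z}.
\end{equation}
By Proposition~\ref{prop:Perturbation}, for any two points of $\Gamma$,
\begin{equation*}
\norm{D(X_1,Z_1)-D(X_2,Z_2)} \le \sqrt{2}\,\big(\tfrac{15}{4}\norm{X_1-X_2}+\tfrac{11}{32}\norm{Z_1-Z_2}\big).
\end{equation*}
Thus $D$ is $4\sqrt{2}$-Lipschitz on $\Gamma$. By Kirszbraun's theorem, we extend it to $\Mat \times \Mat$ with the same constant. Define
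\begin{equation*}
M(X,Z) := \Psi\big(\widehat{X},D(X,Z)\big), \qquad H(X,Z) := -4\ii\,\big(M(X,Z)-M(X,Z)^*\big),
\end{equation*}
and let $\Phi(X,Z)$ be the entrywise real part of the upper right $m \times n$ block of the Hermitian matrix $H(X,Z)$.

On $\Gamma$, Lemma~\ref{lem:Psi} and \eqref{eq:DonGamma} give $M = D$ and $H = \widehat{Z}$, hence $\Phi(X,Z) = Z$.

For arbitrary $(X,Z)$, let $x \in \ker X^\tp$ and $y \in \ker X$ be real vectors. The vectors $\xi := \left[\begin{smallmatrix} x \\ 0 \end{smallmatrix}\right]$ and $\eta := \left[\begin{smallmatrix} 0 \\ y \end{smallmatrix}\right]$ lie in $\ker \widehat{X} \subseteq \ker M(X,Z)$. Therefore $x^\tp \Phi(X,Z) y = \operatorname{Re}\,(\xi^*H(X,Z)\eta) = 0$, which means that $\Phi(X,Z) \in \cT(X)$.

Finally, $M$ is $(8+2\sqrt{e})$-Lipschitz by Lemma~\ref{lem:Psi}. The norm of an off-diagonal block of a Hermitian matrix is at most $1/\sqrt{2}$ times the norm of that matrix. The Lipschitz constant of $\Phi$ is thus at most $8(8+2\sqrt{e})/\sqrt{2} < 64$.
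\end{proof}

\section{Complementary results}
\label{sec:Complementary}
In Section~\ref{subsec:Nearly}, we allow an error in the tangency condition. Section~\ref{subsec:Other} concerns other matrix spaces, and Section~\ref{subsec:Lower} gives two directions in which Theorem~\ref{thm:Main} cannot be improved.

\subsection{Nearly tangent fields}
\label{subsec:Nearly}
Dynamical low-rank approximation replaces a field $F$ by its orthogonal projection onto the tangent spaces of $\Rk{r}$ \cite{KL07}. A usual assumption in its analysis is that $F$ is Lipschitz and has a small normal component \cite{KLW16}. The projected field need not be Lipschitz: if $F$ is a nonzero constant and $1 \le r < p$, it is nonconstant and homogeneous of degree $0$. The next result shows that another tangent field is both close to $F$ and Lipschitz.

\begin{theorem}
\label{thm:Nearly}
Let $r \le p$, $L > 0$ and $\varepsilon \ge 0$. Let $F : \Rk{\le r} \to \Mat$ be $L$-Lipschitz with $d(F(X),\cT(X)) \le \varepsilon$ for every $X \in \Rk{\le r}$. Then there exists a $192L$-Lipschitz stratified field $w$ on $\Mat$ such that $\norm{w(X)-F(X)} \le 224\,\varepsilon$ for every $X \in \Rk{\le r}$.
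\end{theorem}

\begin{proof}
Define $w$ by \eqref{eq:Extension}, where $\lambda := 2\sqrt{2}L$ and $\tilde{v}$ is an $L$-Lipschitz extension of $F$. This is a $192L$-Lipschitz stratified field. Fix $X \in \Rk{\le r}$, let $Z := F(X)$, and let $(P,Q)$ maximize
\begin{equation*}
J(P,Q) := \norm{PZQ}^2 + 4L^2\norm{(I-P)X(I-Q)}^2
\end{equation*}
over the compact set of all pairs of orthogonal projections. Set $X' := (I-P)X(I-Q) \in \Rk{\le r}$. We have $\im P \subseteq \im P_{X'}$ and $\im Q \subseteq \im Q_{X'}$, so replacing $(P,Q)$ by $(P_{X'},Q_{X'})$ leaves $X'$ unchanged and does not decrease $J$. We may therefore assume that $P = P_{X'}$ and $Q = Q_{X'}$. Set $Z' := Z-PZQ$.

Since $J(P,Q) \ge J(0,0)$ and $\norm{X}^2-\norm{X'}^2 = \norm{X-X'}^2$,
\begin{equation*}
2L\norm{X-X'} \le \norm{PZQ} \le \norm{PF(X')Q} + L\norm{X-X'} \le \varepsilon + L\norm{X-X'}.
\end{equation*}
Hence $\norm{X-X'} \le \varepsilon/L$ and $\norm{Z-Z'} \le 2\varepsilon$.

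Let $x \in \im X'$ and $y \in \im X'^\tp$ be unit vectors. Comparing $J(P,Q)$ with the values of $J$ at $(P+xx^\tp,Q)$, $(P,Q+yy^\tp)$ and $(P+xx^\tp,Q+yy^\tp)$ gives
\begin{gather*}
\norm{x^\tp ZQ} \le 2L\norm{X'^\tp x}, \qquad \norm{PZy} \le 2L\norm{X'y},\\
(x^\tp Zy)^2 \le 4L^2\big(\norm{X'^\tp x}^2+\norm{X'y}^2\big).
\end{gather*}
By Proposition~\ref{prop:Test}, $Z' \in \lambda\cK(X')$, so that $Z' = \lambda\Phi(X',Z'/\lambda)$. Consequently,
\begin{equation*}
\norm{w(X)-Z} \le 64\sqrt{\lambda^2\norm{X-X'}^2+\norm{Z-Z'}^2} + \norm{Z-Z'} \le (64\sqrt{12}+2)\,\varepsilon \le 224\,\varepsilon. \qedhere
\end{equation*}
\end{proof}

\begin{corollary}
Let $r < p$, and let $F : \Mat \to \Mat$ be $L$-Lipschitz, $L > 0$, with $d(F(X),\cT(X)) \le \varepsilon$ for every $X \in \Rk{r}$. Let $(\varphi_t)$ be the flow of $F$. There exists a flow $(\chi_t)$ on $\Mat$ such that each $\chi_t$ preserves the rank and is $e^{192L|t|}$-Lipschitz, and
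\begin{equation*}
\norm{\chi_t(X)-\varphi_t(X)} \le 224\,\varepsilon\sqrt{\frac{p}{p-r}}\;\frac{e^{Lt}-1}{L}
\qquad \text{for all } X \in \Rk{\le r} \text{ and } t \ge 0.
\end{equation*}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:InnerLimit}, Theorem~\ref{thm:Nearly} applies with $\varepsilon\sqrt{p/(p-r)}$ in place of $\varepsilon$. Let $(\chi_t)$ be the flow of the resulting field $w$. It preserves the rank, so $\chi_t(X)$ stays in $\Rk{\le r}$, where the bound on $\norm{w-F}$ holds. Both estimates follow from Gr\"onwall's inequality.
\end{proof}

These are existence results. Since $\Phi$ is defined through Kirszbraun's theorem, they do not by themselves provide a numerical method.

\subsection{Complex and symmetric matrices}
\label{subsec:Other}
On $\CC^{m \times n}$, we define $\cT$ and $\cK$ with complex $A$ and $B$. On a set of real symmetric matrices, a field is tangent to the manifolds of symmetric matrices of fixed rank if and only if it is stratified and takes symmetric values.

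\begin{proposition}
\label{prop:Other}
The three numbered statements of Theorem~\ref{thm:Main} hold in $\CC^{m \times n}$. The third one holds in the space of real symmetric $n \times n$ matrices, for fields with symmetric values. The constants are unchanged.
\end{proposition}

\begin{proof}
In the complex case, replace transposes by adjoints and orthogonal matrices by unitary ones in the proofs, and do not take the real part in the definition of $\Phi$.

In the symmetric case, let $X \in \cS$, $Z := v(X)$, and $x \in \im X$ be a unit vector. The symmetric matrix $Y := (I-xx^\tp)X(I-xx^\tp)$ belongs to $\cS$ and satisfies $\norm{X-Y} \le \sqrt{2}\norm{Xx}$. Moreover, $P_Xv(Y)x = 0$ and $x^\tp v(Y)x = 0$. As $Z-v(Y)$ is symmetric,
\begin{equation*}
2\norm{P_XZx}^2 + (x^\tp Zx)^2 \le \norm{Z-v(Y)}^2 \le 2L^2\norm{Xx}^2.
\end{equation*}
This gives the first two inequalities of \eqref{eq:Test} with $c = L$. By homogeneity, it also gives, for all $x \in \im X$ and $t > 0$,
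\begin{equation*}
|x^\tp Zx| \le \sqrt{2}L\norm{x}\norm{Xx} \le q_t(x) := L\big(t\norm{x}^2+t^{-1}\norm{Xx}^2\big).
\end{equation*}
Since $Z$ is symmetric, it follows that $|x^\tp Zy| \le \sqrt{q_t(x)q_t(y)}$ for all $x, y \in \im X$. For unit vectors and $t^2 = \norm{Xx}\norm{Xy}$, the right-hand side equals $L(\norm{Xx}+\norm{Xy})$. Proposition~\ref{prop:Test} thus yields $Z \in \sqrt{2}L\,\cK(X)$. The first statement of Theorem~\ref{thm:Main} provides an extension $w$ to $\R^{n \times n}$, and the restriction of $X \mapsto \frac{1}{2}(w(X)+w(X)^\tp)$ to the symmetric matrices is the required field.
\end{proof}

\subsection{Two lower bounds}
\label{subsec:Lower}
In contrast with Kirszbraun's theorem, some loss is unavoidable.

\begin{proposition}
If $p \ge 2$, the constant $111$ in the third statement of Theorem~\ref{thm:Main} cannot be replaced by a number smaller than $\sqrt{2}$.
\end{proposition}

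\begin{proof}
Let $e_j$ denote the standard basis vectors, $X_j := e_1e_j^\tp$, and $\cS := \{0,X_1,X_2\}$. The values $v(0) := 0$, $v(X_1) := e_2e_1^\tp$ and $v(X_2) := -e_2e_2^\tp$ define a $1$-Lipschitz stratified field. Let $X := \frac{1}{2}(X_1+X_2)$. The entries $(2,1)$ and $(2,2)$ of any $Z \in \cT(X)$ have a common value $z$, so
\begin{equation*}
\norm{Z-v(X_1)}^2+\norm{Z-v(X_2)}^2 \ge (z-1)^2+2z^2+(z+1)^2 \ge 2,
\end{equation*}
whereas $\norm{X-X_1}^2+\norm{X-X_2}^2 = 1$.
\end{proof}

Olikier and Absil also consider the tangent cone to the larger variety $\Rk{\le r+s}$, $r+s < p$, along $\Rk{\le r}$. The inner limit they obtain is
\begin{equation*}
\cT_s(X) := \{Z \in \Mat \mid \rank(P_XZQ_X) \le s\}.
\end{equation*}
Theorem~\ref{thm:Main} concerns $s = 0$. No absolute constant works for all $s$.

\begin{proposition}
If $r \ge 1$ and $p \ge 2r+2$, there exists a $1$-Lipschitz selection of $\cT_r$ on $\Rk{\le r}$ that has no extension to an $L$-Lipschitz selection of $\cT_r$ on $\Mat$ with $L < \sqrt{r}$.
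\end{proposition}

\begin{proof}
Let $k := r+1$ and $v(X) := \diag(0_{k \times k},X_{11},0)$, where $X_{11}$ is the leading $k \times k$ block of $X$. This is a $1$-Lipschitz selection of $\cT_r$ on $\Rk{\le r}$, since $\rank v(X) \le r$ there. Let $w$ be an $L$-Lipschitz selection extending it. For $M \in \R^{k \times k}$, let $\rho(M)$ be the second diagonal $k \times k$ block of $w(\diag(M,0))$. If $M$ is singular, then $\rho(M) = M$. If $M$ is invertible, then $\rho(M)$ is singular by the definition of $\cT_r$.

Let $\Omega$ be the compact convex set of symmetric positive semidefinite $k \times k$ matrices of trace $1$. Its relative boundary consists of its singular elements. If $\rho$ had no zero in $\Omega$, then $M \mapsto |\rho(M)|/\tr|\rho(M)|$ would be a continuous retraction of $\Omega$ onto this boundary, contradicting Brouwer's theorem. Hence $\rho(M) = 0$ for some $M \in \Omega$, which must be invertible. Let $\sigma > 0$ be its smallest eigenvalue, and let $M'$ be obtained from $M$ by replacing one such eigenvalue by $0$. Then $\sqrt{r}\,\sigma \le \norm{M'} = \norm{\rho(M')-\rho(M)} \le L\sigma$.
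\end{proof}

\section{Connection with the Lipschitz stratifications of Mostowski}
\label{sec:Stratification}
In this section, we restate the third part of Theorem~\ref{thm:Main} as a regularity property of the stratification by rank. Olikier and Absil showed that their inner limit contains Whitney's condition $a$ for this stratification \cite[\S 6]{OA22}. That condition compares two strata at a time. The conditions of Mostowski \cite{Mos85} are stronger than those of Whitney, and involve tangent spaces along chains of points in arbitrarily many strata. We use them in an equivalent form due to Parusi\'nski \cite[Proposition~1.5]{Par88}; see also \cite[Proposition~2.4]{PP19}.

Let $\mathcal{X} = \mathcal{X}^d \supseteq \dots \supseteq \mathcal{X}^l \ne \emptyset$, with $\mathcal{X}^{l-1} := \emptyset$, be a filtration by algebraic sets such that each $\mathcal{X}^j \setminus \mathcal{X}^{j-1}$ is empty or a smooth manifold of dimension $j$. It defines a \emph{Lipschitz stratification} if and only if there exists $C > 0$ with the following property. Whenever $\mathcal{X}^{j-1} \subseteq \cS \subseteq \mathcal{X}^j$, every $L$-Lipschitz field on $\cS$ that is tangent to the strata and bounded by $K$ on $\cS \cap \mathcal{X}^l$ extends to a $C(L+K)$-Lipschitz field on $\mathcal{X}^j$ that is tangent to the strata.

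\begin{corollary}
For all $m$, $n$ and $r \le \min\{m,n\}$, the stratification of $\Rk{\le r}$ by rank is a Lipschitz stratification, with $C = 111$. The same holds for complex matrices and for real symmetric matrices.
\end{corollary}

\begin{proof}
Let $\mathcal{X}^j$ be the union of the strata of dimension at most $j$. The dimension of a stratum increases strictly with the rank. Thus, for $j \ge 1$, either $\mathcal{X}^{j-1} = \mathcal{X}^j$, or $\mathcal{X}^{j-1}$ and $\mathcal{X}^j$ consist of the matrices of rank smaller than $k$ and at most $k$, respectively, for some $k \ge 1$. In the first case, and for $j = 0$, there is nothing to prove. In the second case, a field with $L = 0$ vanishes identically and extends by zero. If $L > 0$, we apply the third statement of Theorem~\ref{thm:Main}, or Proposition~\ref{prop:Other}, and restrict the extension to $\mathcal{X}^j$.
\end{proof}

The definition concerns extension across a single stratum, and iterating it from $\Rk{\le r}$ to $\Mat$ would give the factor $111^{p-r}$. Theorem~\ref{thm:Main} crosses all these strata with the single factor $111$.

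\end{document}
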